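# A short proof that Forward Alignment drives the loss of a two-layer linear network to zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woo et al. state that the continuous-time Forward Alignment dynamics of a two-layer linear network, with a linear target and white inputs, reduce the loss to zero. They assume that the fixed matrix has independent columns and that the weights satisfy a balance condition. We prove this from one identity: the squared distance from the weights to an explicit zero-loss point decreases at a rate equal to twice the loss. The proof does not need the balance condition.

## A Forward Alignment

The network studied by Woo, Park, Hong and Jeon [1, Appendix A] maps an input $\mathbf{x}\in\mathbb{R}^{n_x}$ to a hidden vector $\mathbf{h}=\mathbf{A}\mathbf{x}\in\mathbb{R}^{n_h}$ and then to an output $\mathbf{y}=\mathbf{W}\mathbf{h}\in\mathbb{R}^{n_y}$. It is trained to reproduce a linear target $\mathbf{T}\mathbf{x}$. Forward Alignment differs from backpropagation in one place: the update of $\mathbf{W}$ uses $\mathbf{C}\mathbf{x}$ in place of $\mathbf{h}$, where $\mathbf{C}$ is a fixed $n_h\times n_x$ matrix. In this section, we prove the convergence theorem of [1] and explain why our statement contains theirs. Section B compares the argument with earlier proofs, and Section C applies it to discrete updates.

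### A.1 Proof of convergence by a distance identity

We write

$$\mathbf{E}=\mathbf{T}-\mathbf{W}\mathbf{A}, \tag{1}$$

so that the error on an input $\mathbf{x}$ is $\mathbf{e}=\mathbf{E}\mathbf{x}$. With learning rate $\eta$, the updates are

$$\Delta\mathbf{W}=\eta\,\mathbf{e}\mathbf{x}^T\mathbf{C}^T,\qquad \Delta\mathbf{A}=\eta\,\mathbf{W}^T\mathbf{e}\mathbf{x}^T. \tag{2}$$

The theorem of [1] concerns their continuous-time form, averaged over inputs with identity second-moment matrix:

$$\dot{\mathbf{W}}=\mathbf{E}\mathbf{C}^T,\qquad \dot{\mathbf{A}}=\mathbf{W}^T\mathbf{E}. \tag{3}$$

We use the inner product $\langle\mathbf{X},\mathbf{Y}\rangle=\operatorname{tr}(\mathbf{X}^T\mathbf{Y})$ and its norm $\|\cdot\|$. The loss is $\|\mathbf{E}\|^2$, and $\mathbf{C}^+$ is the Moore–Penrose pseudoinverse of $\mathbf{C}$.

**Theorem.** *Suppose that $\mathbf{C}^+\mathbf{C}=\mathbf{I}$. For every target $\mathbf{T}$ and all initial weights, the solution of (3) exists and is bounded on $[0,\infty)$, and*

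$$\lim_{t\to\infty}\mathbf{E}=0.$$

The hypothesis says that the columns of $\mathbf{C}$ are independent. No other restriction is placed on the dimensions.

Forward Alignment updates $\mathbf{W}$ as though the first layer were $\mathbf{C}$. If it really were $\mathbf{C}$, the second layer $\mathbf{T}\mathbf{C}^+$ would give zero loss. We therefore measure the squared distance to that network:

$$V=\|\mathbf{W}-\mathbf{T}\mathbf{C}^+\|^2+\|\mathbf{A}-\mathbf{C}\|^2. \tag{4}$$

Tracking the distance to an exact solution is a classical device in the analysis of the Widrow–Hoff rule [6] and in adaptive control [7]. The last paragraph of the proof is a standard substitute for Barbalat's lemma (see Tao [8]), written out in full.

*Proof.* By equation (3) and $\mathbf{C}^+\mathbf{C}=\mathbf{I}$,

$$\begin{aligned}
\tfrac12\dot V&=\langle\mathbf{W}-\mathbf{T}\mathbf{C}^+,\ \mathbf{E}\mathbf{C}^T\rangle+\langle\mathbf{A}-\mathbf{C},\ \mathbf{W}^T\mathbf{E}\rangle\\
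&=\langle\mathbf{W}\mathbf{C}-\mathbf{T},\ \mathbf{E}\rangle+\langle\mathbf{W}\mathbf{A}-\mathbf{W}\mathbf{C},\ \mathbf{E}\rangle\\
&=-\|\mathbf{E}\|^2.
\end{aligned} \tag{5}$$

Hence the weights stay in the closed ball $V\le V(0)$, so the solution of the polynomial system (3) exists for all $t\ge0$. Integrating (5) shows that the loss $f=\|\mathbf{E}\|^2$ satisfies $\int_0^\infty f\,dt\le V(0)/2$.

By (3), $\dot f$ is a polynomial in the weights, so it is bounded. Thus $\frac{d}{dt}f^2=2f\dot f$ is integrable on $[0,\infty)$. It follows that $f^2$, and hence $f$, has a limit as $t\to\infty$. Since $f$ is integrable, this limit is zero. $\square$

### A.2 The balance condition

The theorem in [1] has the same conclusion $\mathbf{E}\to0$ (its "$t\to0$" is a misprint for $t\to\infty$). It is set in dimensions $n_h>n_x>n_y$. Besides $\mathbf{C}^+\mathbf{C}=\mathbf{I}$, it assumes that

$$\mathbf{k}=\mathbf{A}\mathbf{C}^T-\tfrac12\mathbf{W}^T\mathbf{W} \tag{6}$$

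is zero. Equation (33) of [1] treats $\mathbf{k}$ as a constant. However, (3) gives

$$\dot{\mathbf{k}}=\tfrac12\big(\mathbf{W}^T\dot{\mathbf{W}}-\dot{\mathbf{W}}^T\mathbf{W}\big), \tag{7}$$

so in general only the symmetric part of $\mathbf{k}$ is conserved. For example, take

$$\mathbf{C}=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\quad \mathbf{A}(0)=\begin{pmatrix}1/2&0\\0&0\\0&0\end{pmatrix},\quad \mathbf{W}(0)=(1,0,0),\quad \mathbf{T}=(1/2,\,1).$$

Then $\mathbf{k}(0)=0$ and $\dot{\mathbf{W}}(0)=(0,1,0)$, so $\dot{\mathbf{k}}(0)\ne0$.

The hypothesis $\mathbf{k}=0$ can therefore be read as a condition at time zero or as a stronger condition at all times. Our theorem assumes nothing about $\mathbf{k}$, so it covers both readings.

## B Comparisons with earlier proofs

### B.1 Relation to Feedback Alignment

Most earlier work concerns Feedback Alignment [2]. For a fixed $n_h\times n_y$ matrix $\mathbf{B}$, its dynamics are

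$$\dot{\mathbf{W}}=\mathbf{E}\mathbf{A}^T,\qquad \dot{\mathbf{A}}=\mathbf{B}\mathbf{E}. \tag{8}$$

If $(\mathbf{W},\mathbf{A})$ solves (8), then $(\mathbf{A}^T,\mathbf{W}^T)$ solves (3) with target $\mathbf{T}^T$, fixed matrix $\mathbf{C}=\mathbf{B}$ and error $\mathbf{E}^T$, and conversely. Our theorem thus gives $\mathbf{E}\to0$ for (8) whenever $\mathbf{B}^+\mathbf{B}=\mathbf{I}$. Proofs about (8) also apply to (3), and we describe them in the notation of (3).

The proof in [1] adapts that of Lillicrap et al. [2]. It uses the balance condition to show that $\|\mathbf{E}\mathbf{C}^T\|^2$ decreases, bounds $\mathbf{W}$ by a separate differential inequality, and bounds a second derivative in order to apply Barbalat's lemma. This yields $\mathbf{W}^T\mathbf{E}\to0$, and a further argument is needed to remove the factor $\mathbf{W}^T$.

The closest earlier result is due to Baldi, Sadowski and Lu [3]. They treat arbitrary initial weights and a fixed matrix of any rank, so convergence without the balance condition should be credited to them. They first prove a separate theorem giving long-time existence and a bound on the solution (Theorem 7 in the arXiv version). They use it to bound a monotone matrix-valued function from below, and then deduce the convergence of $\mathbf{W}\mathbf{A}\mathbf{C}^T$.

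Two other analyses concern different settings. Garg and Vempala [4] prove convergence for a variant in which one layer is kept at its least-squares optimum. Girotti, Mitliagkas and Gidel [5] obtain rates when the matrix dynamics decouple into scalar systems.

Table 1: Steps used in the convergence proofs.

| | Lillicrap et al. [2], Woo et al. [1] | Baldi et al. [3] | Section A.1 |
|---|---|---|---|
| Initial weights | balanced | arbitrary | arbitrary |
| Monotone quantity | $\lVert\mathbf{E}\mathbf{C}^T\rVert^2$ | matrix-valued | squared distance |
| Its lower bound | immediate | needs the bound on the solution | immediate |
| Bound on the weights | separate lemma | separate theorem | immediate from (5) |
| Limit first obtained for | $\mathbf{W}^T\mathbf{E}\mathbf{C}^T$ | $\mathbf{W}\mathbf{A}\mathbf{C}^T$ | $\mathbf{E}$ |

Expanding (4) shows how the arguments are related:

$$V=\big(\|\mathbf{A}\|^2-2\langle\mathbf{W},\mathbf{T}\mathbf{C}^+\rangle\big)+\big(\|\mathbf{W}\|^2-2\langle\mathbf{A},\mathbf{C}\rangle\big)+\text{const}. \tag{9}$$

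The second bracket is $-2\operatorname{tr}\mathbf{k}$, which is constant by the conservation law of [2]. The first resembles the function in [3]: it is a nonnegative term minus a term linear in $\mathbf{W}$. In general, neither bracket is bounded below as a function of the weights. The simplification is that together they complete to a squared distance, so the single calculation (5) gives global existence, boundedness and integrability of the loss. We have not found this observation in earlier work.

### B.2 Fixed matrices of arbitrary rank

The shorter proof does not depend on restricting the rank allowed in [3], because the general case follows by substitution.

**Corollary.** *For every $\mathbf{C}$, every $\mathbf{T}$ and all initial weights, the solution of (3) exists on $[0,\infty)$ and satisfies $\mathbf{E}\mathbf{C}^T\to0$.*

*Proof.* The pair $(\mathbf{W},\mathbf{A}\mathbf{C}^T)$ solves (3) with target $\mathbf{T}\mathbf{C}^T$, fixed matrix $\mathbf{I}$ and error $\mathbf{E}\mathbf{C}^T$. By the theorem, $\mathbf{W}$ is bounded. The equation $\dot{\mathbf{A}}=\mathbf{W}^T(\mathbf{T}-\mathbf{W}\mathbf{A})$ is then linear in $\mathbf{A}$ with bounded coefficients, so $\mathbf{A}$ cannot blow up in finite time. The theorem now gives $\mathbf{E}\mathbf{C}^T\to0$. $\square$

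## C Effect of a finite learning rate

The same distance also controls the updates (2), without averaging or passing to continuous time. Apply (2) to inputs $\mathbf{x}_0,\mathbf{x}_1,\dots$ in turn, updating both layers simultaneously. Let $\mathbf{e}_j$ be the error and $V_j$ the value of (4) just before update $j$. Put $R=\|\mathbf{T}\mathbf{C}^+\|+\sqrt{V_0}$.

**Proposition.** *Suppose that $\mathbf{C}^+\mathbf{C}=\mathbf{I}$, that $\|\mathbf{x}_j\|\le r$ for all $j$, and that $\eta>0$ satisfies $\eta r^2(\|\mathbf{C}\|^2+R^2)\le1$. Then*

$$\sum_{j\ge0}\|\mathbf{e}_j\|^2\le V_0/\eta.$$

*In particular, the errors $\mathbf{e}_j$ on the presented inputs tend to zero.*

*Proof.* Assume inductively that $V_j\le V_0$, so that the current weights satisfy $\|\mathbf{W}\|\le R$. The cancellation in (5) gives

$$\langle\mathbf{W}-\mathbf{T}\mathbf{C}^+,\Delta\mathbf{W}\rangle+\langle\mathbf{A}-\mathbf{C},\Delta\mathbf{A}\rangle=-\eta\langle\mathbf{E},\mathbf{e}_j\mathbf{x}_j^T\rangle=-\eta\|\mathbf{e}_j\|^2.$$

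By (2) and the condition on $\eta$,

$$\|\Delta\mathbf{W}\|^2+\|\Delta\mathbf{A}\|^2\le\eta^2r^2(\|\mathbf{C}\|^2+R^2)\|\mathbf{e}_j\|^2\le\eta\|\mathbf{e}_j\|^2.$$

Expanding the squares in (4) yields $V_{j+1}\le V_j-\eta\|\mathbf{e}_j\|^2$. This continues the induction, and summing over $j$ proves the bound. $\square$
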